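# How Badly Can Nearest-Neighbour Fail? Worst-Case Risk and the Kissing Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the expected accuracy of the $K$-nearest-neighbour classifier ($K$-NN) can be when an adversary chooses the distribution and the sample size. In every finite-dimensional normed space the answer lies between $(2\tau+2)^{-k}$ and $(44\log\tau/\tau)^{k}$, where $K=2k-1$ and $\tau$ is the strict kissing number. Finding the exponential rate in Euclidean space is therefore equivalent to finding that of the kissing number. For the maximum norm we remove the logarithm. In a general metric space, the worst-case accuracy is positive exactly when the Nagata dimension is finite. Accuracy exponentially small in $K$ times the dimension occurs even for noise-free data that are linearly separable with a large margin.

## 1 Introduction

The $K$-NN classifier labels an object by a majority vote among the $K$ closest training objects. Its behaviour for a fixed distribution and a growing sample is well understood. In $\mathbb R^n$ the expected risk of 1-NN converges to at most $2R^*(1-R^*)$, where $R^*$ is the Bayes risk (Cover and Hart 1967; Stone 1977). In the limit, then, it is never worse than a coin toss.

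Graepel and Herbrich (2021) seek guarantees at *finite sample size*, by viewing $K$-NN as a limit of kernel classifiers and placing a prior on the coefficients. With a flat prior their bound on the risk of 1-NN is about $\log 2\approx0.69$ for every distribution, and they regard values above $1/2$ as trivial. But why should the risk at finite sample size stay below $1/2$, or below any constant smaller than one? *How often can nearest-neighbour be wrong?*

Write $a_K$ for the smallest possible expected accuracy, with $K=2k-1$. For Euclidean $\mathbb R^n$, with kissing number $\kappa_n$, we prove
$$
\frac1{2\kappa_n+2}\;\le\; a_K^{1/k}\;\le\;\frac{88\log\kappa_n}{\kappa_n}
\qquad\text{for all $n$ and all odd }K. \tag{1}
$$
So there is a guarantee that holds for all distributions and all sample sizes, and each additional pair of neighbours weakens it by roughly a factor $\kappa_n$.

Earlier work leaves this question open. The no-free-lunch theorem forces risk close to $1/2$ on every rule, but no more (Devroye, Györfi and Lugosi 1996, Chapter 7). Finite-sample bounds such as those of Chaudhuri and Dasgupta (2014) depend on the distribution. Kowalczyk and Chapelle (2005) study worse-than-chance "anti-learning" on polyhedra with about as many dimensions as points. Bleakley and Ramdas (2026) show that 1-NN, given one example from each class, can have accuracy slightly below $1/2$ on the line. We know of no earlier uniform lower bound on the accuracy, and of no earlier examples with the decay in (1).

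The geometric quantity involved is familiar from other problems. It limits how many points can share a nearest neighbour, as in the lemma of Stone (1977), and it is the optimal constant in the centred maximal inequality (Aldaz 2021). Its $\sigma$-finite version governs universal consistency (Cérou and Guyader 2006; Collins, Kumari and Pestov 2020). Counting neighbours within one sample cannot give our lower bound, however. Among alternately labelled points on a line, every nearest neighbour has the wrong label.

Section 2 fixes the definitions, and Section 3 expresses the vote as a binomial mixture. Section 4 proves the guarantee for 1-NN, and Section 5 extends it to $K$-NN. Section 6 constructs matching distributions. Section 7 returns to the flat-prior bound, kernels and margins. Logarithms are natural.

## 2 Worst-case accuracy and the kissing number

Let $(\mathcal O,d)$ be a separable metric space and $P$ a distribution on $\mathcal O\times\{-1,+1\}$. The training examples $Z_i=(X_i,Y_i)$, $i\le m$, and the further examples $Z=(X,Y)$, $Z'$, $Z''$ are independent with law $P$. Throughout, $K=2k-1\le m$, and distance ties are broken in favour of the lower index. Define
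$$
A_K(P,m)=\mathbf P\big[\mathrm{NN}_K(Z_1,\dots,Z_m;X)=Y\big],\qquad
a_K(\mathcal O)=\inf_{P,\;m\ge K}A_K(P,m).
$$
Thus $1-A_K$ is the expected risk.

A *star* consists of a centre $x_0$ and leaves $x_1,\dots,x_s$ such that
$$
d(x_i,x_j)>\max\{d(x_0,x_i),d(x_0,x_j)\}\qquad(1\le i<j\le s).
$$
Let $\tau=\tau(\mathcal O)$ be the supremum of the number of leaves. The number $\tau-1$ is the Nagata dimension of $\mathcal O$, taken over all scales.

In a normed space, $\tau$ is the *strict kissing number*: the largest number of unit vectors at mutual distances greater than one. Such vectors form a star about $0$. Conversely, the leaves of a star about $0$ can be normalised, because $1=\|v\|\le\|u\|<\|u-v\|$ implies
$$
\big\|u/\|u\|-v\big\|\ge\|u-v\|-(\|u\|-1)>1 .
$$
In dimension $n$ we have $2\le\tau\le3^n$, the upper bound by comparing volumes.

The Euclidean kissing number $\kappa_n$ also allows distances equal to one. It satisfies
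$$
\kappa_n/2\le\tau\le\kappa_n. \tag{2}
$$
To see the first inequality, choose a vector $e$ that has positive inner product with at least half of a kissing configuration. For small $\varepsilon>0$, that half is a star about $\varepsilon e$.

## 3 The vote as a binomial mixture

Give each example an independent mark $T$, uniform on $[0,1]$. Breaking ties by marks does not change $A_K$, because sorting the sample by marks leaves it i.i.d.

Fix a test example $z=(x,y)$, and let $F$ be the distribution function of $d(x,X')$. The *rank* of an example at distance $r$ from $x$ with mark $T$ is
$$
U=F(r-)+T\,\big(F(r)-F(r-)\big).
$$
The ranks are independent and uniform on $[0,1]$. Almost surely they order the examples as the classifier does. For $0<p\le1$ put
$$
w_p(x,x')=\frac1p\,\mathbf P[U'\le p\mid X'=x'],\qquad
\theta_p(z)=\mathbf E\big[w_p(x,X')\,\mathbf 1\{Y'=y\}\big].
$$
So $\theta_p(z)$ is the share of the correct label in the neighbourhood of mass $p$. The weights lie in $[0,1/p]$ and satisfy
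$$
\mathbf E\,w_p(x,X')=1,\qquad
d(x,x')\le d(x,x'')\;\Longrightarrow\;w_p(x,x')\ge w_p(x,x''). \tag{3}
$$

Let $V$ be the $(K+1)$-st smallest training rank, with $V=1$ if $m=K$. Its law does not depend on $z$. Given $V=p$, the $K$ voters, listed in random order, are independent examples conditioned on having rank below $p$. Hence
$$
A_K(P,m)=\mathbf E\,\beta_K\big(\theta_V(Z)\big),\qquad
\beta_K(\theta)=\mathbf P[\mathrm{Bin}(K,\theta)\ge k], \tag{4}
$$
with $V$ independent of $Z$.

## 4 A guarantee for 1-NN

The idea is that two objects misled by the same neighbour carry the same label. Geometry forces a fraction $1/\tau$ of such pairs to be close enough for one to help the other. We count these pairs with the measure form of Turán's theorem, in the manner of Motzkin and Straus (1965) and Katona (1969). Alon and Yuster (1995) prove related inequalities for balls of fixed radius.

**Lemma 1.** *Let $\nu$ be a finite measure of total mass $|\nu|$. Let $\sim$ be a measurable symmetric relation such that every list of $\tau+1$ points has two related entries. Then $(\nu\otimes\nu)\{z\sim z'\}\ge|\nu|^2/\tau$.*

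*Proof.* We may assume $|\nu|=1$. Draw $N$ independent points from $\nu$. The graph of related pairs has independence number at most $\tau$. By Turán's theorem, at least $N^2/\tau-N$ ordered pairs of distinct indices are related. Take expectations, divide by $N(N-1)$, and let $N\to\infty$. ∎

**Lemma 2.** *If $\tau<\infty$, then $\bar\theta_p:=\mathbf E\,\theta_p(Z)\ge1/(2\tau+2)$ for every $p$.*

*Proof.* Write $w=w_p$. For fixed $z''=(x'',y'')$, consider the measure
$$
\nu(dz)=w(x,x'')\,\mathbf 1\{y\ne y''\}\,P(dz).
$$
Its total mass, averaged over $z''$, is $1-\bar\theta_p$. Declare $z\sim z'$ when $d(x,x')\le\max\{d(x,x''),d(x',x'')\}$. By the definition of $\tau$, Lemma 1 applies.

Average its conclusion over $z''$ and use Jensen's inequality. The relation $\sim$ is the union of $\{d(x,x')\le d(x,x'')\}$ and its image under the exchange of $z$ and $z'$. Therefore
$$
\frac{(1-\bar\theta_p)^2}{\tau}\le
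2\,\mathbf E\Big[w(X,X'')\,w(X',X'')\,\mathbf 1\{Y=Y'\ne Y'',\ d(X,X')\le d(X,X'')\}\Big]. \tag{5}
$$
On the indicated event, (3) gives $w(X,X'')\le w(X,X')$. So the right side is at most
$$
2\,\mathbf E\big[w(X,X')\,w(X',X'')\,\mathbf 1\{Y=Y'\}\big]=2\bar\theta_p ,
$$
where we integrated out $X''$ using (3). Hence $1-2\bar\theta_p\le2\tau\bar\theta_p$. ∎

**Theorem 3.** *Let $\tau<\infty$. For every $P$ and $m$,*
$$
A_1(P,m)\ge\frac1{2\tau+2}.
$$
*If every sphere $\{x':d(x,x')=r\}$ has probability zero, then $A_1(P,m)\ge1/(\tau+1)$.*

*Proof.* Since $\beta_1(\theta)=\theta$, equation (4) reads $A_1=\mathbf E\,\bar\theta_V$. Lemma 2 gives the first claim.

For the second, let $U',U''$ be the ranks of $Z',Z''$ seen from $X$. Now $w_p(X,X'')=\mathbf 1\{U''\le p\}/p$ and $w_p(X',X'')\le1/p$. Thus (5) yields
$$
2\,\mathbf P[U'\le U''\le p,\ Y=Y'\ne Y'']\ge p^2(1-\bar\theta_p)^2/\tau .
$$
By the symmetry between $Z'$ and $Z''$,
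$$
2\,\mathbf P[U'\le U''\le p,\ Y=Y'=Y'']=p^2\,\mathbf E\,\theta_p(Z)^2\ge p^2\bar\theta_p^{\,2}.
$$
The left sides add up to $2\int_0^pu\,\bar\theta_u\,du$. Since $(1-\theta)^2/\tau+\theta^2\ge1/(\tau+1)$ for all $\theta$, we obtain
$$
\int_0^p u\Big(\bar\theta_u-\frac1{\tau+1}\Big)du\ge0\qquad\text{for all }p .
$$
For $m\ge2$, the variable $V$ has density $m(m-1)u(1-u)^{m-2}$. The nonincreasing factor $(1-u)^{m-2}$ is a mixture of indicators of intervals $[0,p]$, so $\mathbf E\,\bar\theta_V\ge1/(\tau+1)$. For $m=1$ the accuracy is $\mathbf P[Y=Y']\ge1/2$. ∎

## 5 The general case of $K$-NN

For $K>1$ the function $\beta_K$ is not convex, so Jensen's inequality does not apply to (4) directly. It does, however, lie above the one tangent that we need.

**Theorem 4.** *Let $\tau<\infty$. For every $P$, every odd $K$ and every $m\ge K$,*
$$
A_K(P,m)\;\ge\;\beta_K\Big(\frac1{2\tau+2}\Big)\;\ge\;(2\tau+2)^{-k}.
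$$

*Proof.* Let $\ell$ be the tangent to $\beta_K$ at $t=1/(2\tau+2)\le1/4$. The derivative $\beta_K'(\theta)$ is a positive multiple of $(\theta(1-\theta))^{k-1}$. Hence $\beta_K-\ell$ is nonincreasing on $[0,t]$, nondecreasing on $[t,1-t]$ and nonincreasing on $[1-t,1]$. It vanishes at $t$, so it is nonnegative on $[0,1]$ as soon as it is nonnegative at $1$.

This last condition says that the mean of $(\theta(1-\theta))^{k-1}$ over $[t,1]$ is at least $(t(1-t))^{k-1}$. For $k=1$ this is clear. For $k\ge2$ it follows from Jensen's inequality, because the mean of $\theta(1-\theta)$ over $[t,1]$ is
$$
\frac{(1-t)(1+2t)}6\ge t(1-t).
$$
Now (4) and Lemma 2 give $A_K\ge\ell(\mathbf E\,\bar\theta_V)\ge\ell(t)=\beta_K(t)\ge t^k$. ∎

## 6 Distributions that defeat $K$-NN

The constructions in this section rest on one observation.

**Lemma 5.** *Suppose a closed ball about $x$ contains fewer than $k$ training examples labelled $y$ and at least $k$ labelled $-y$. Then $K$-NN outputs $-y$ at $x$.*

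*Proof.* If $k$ voters had label $y$, one of them would lie outside the ball. Every example in the ball would then vote as well, giving at least $2k>K$ voters. ∎

We use standard tail bounds for a binomial or Poisson variable $B$ with mean $tk$:
$$
\mathbf P[B\ge k]\le(et)^k,\qquad \mathbf P[B<k]\le(2e^{-t/2})^k. \tag{6}
$$
By Chernoff's inequality, $(te^{1-t})^k$ also bounds the first probability when $t<1$ and the second when $t>1$.

A single star settles the qualitative question.

**Theorem 6.** *For every odd $K$, $a_K(\mathcal O)>0$ if and only if $\tau(\mathcal O)<\infty$.*

*Proof.* One direction is Theorem 4. If $\tau=\infty$, take a star with $s$ leaves. Give the centre mass $s^{-1/4}$ and label $+1$, and spread the remaining mass evenly over the leaves with label $-1$. Let $m=\lceil\sqrt s\,\rceil$ and $s\to\infty$.

With probability tending to one, the test object is a leaf absent from the sample, and the centre occurs at least $k$ times. Apply Lemma 5 to the ball about this leaf that just reaches the centre. ∎

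A heavy centre is itself classified correctly, so this example does not match Theorem 4. To do better, we replace the centre by a much smaller star of the opposite label, and repeat.

Call a point of a finite labelled set *$D$-surrounded* if some closed ball about it contains no other point of its own label and at least $D$ points of the opposite label.

**Lemma 7.** *Let $D\ge2$. Suppose $\mathcal O$ contains labelled sets of $N\to\infty$ points in which all but $o(N)$ points are $D$-surrounded. Then*
$$
a_K(\mathcal O)\le2\,(te^{1-t})^k,\qquad t=\frac{\log D}{D-1}.
$$

*Proof.* Take the uniform distribution on the set and $m=\lceil tkN\rceil$. For a surrounded point, count its occurrences in the sample, and count the occurrences of $D$ opposite points in its ball. As $N\to\infty$ these counts become Poisson with means $tk$ and $Dtk$. We have $t<1<Dt$ and $Dt\,e^{1-Dt}=te^{1-t}$. Lemma 5 and Chernoff's inequality finish the proof. ∎

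**Theorem 8.** *In every normed space of finite dimension $n\ge1$, and for every odd $K$,*
$$
\Big(\frac1{2\tau+2}\Big)^k\;\le\;a_K\;\le\;\Big(\frac{44\log\tau}{\tau}\Big)^k .
$$

*Proof.* The lower bound is Theorem 4. For the upper bound we verify the hypothesis of Lemma 7 with $D=\max\{2,\lceil\tau/4\rceil\}$. This suffices, since $D\le\tau$ and $D-1\ge\tau/8$ give
$$
2(te^{1-t})^k\le(2et)^k\le(16e\log\tau/\tau)^k .
$$
Alternately labelled, equally spaced points on a line give $D=2$. It remains to obtain $D=\lceil\tau/4\rceil$.

*A generic star.* The $\tau$-tuples that form a star about $0$ make up a nonempty open subset of $(\mathbb R^n)^\tau$. The norm is differentiable almost everywhere. Its gradient $g$ satisfies $g(v)\cdot v=\|v\|$ and $g(-v)=-g(v)$. By Fubini's theorem we can therefore choose a star $W$ about $0$ with $\tau$ leaves, such that $g$ exists at each leaf and
$$
\eta:=\min_{u,v\in W}|g(u)\cdot v|>0 .
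$$

*The layers.* We construct sets $W_1,W_2,\dots$, each contained in $W$ or in $-W$ and each of size at least $\tau/2$. Put $W_1=W$. Given $W_j$, call $u\in W\cup(-W)$ *good* if $g(u)\cdot v>0$ for at least half of the $v\in W_j$. For each $u\in W$, at least one of $u$ and $-u$ is good. So one of $W$ and $-W$ contains at least $\tau/2$ good vectors. Let $W_{j+1}$ consist of these.

For a large number $\rho$, let layer $j$ be $\rho^jW_j$, with label $(-1)^j$, for $j=1,\dots,L$.

*The distances.* Consider the point $\rho^{j+1}u$ of layer $j+1$, where $j\ge1$, and divide all coordinates by $\rho^{j+1}$. As $\rho\to\infty$, the distance from $u$

- to any other point of its own layer exceeds $\|u\|$;
- to the layers above $j+1$ tends to infinity;
- to the layers below $j$ is at least $\|u\|-O(\rho^{-2})$;
- to the point $v/\rho$ of layer $j$ equals $\|u\|-g(u)\cdot v/\rho+o(1/\rho)$.

These estimates are uniform in $j$ and $L$, because $u$ and $v$ range over a fixed finite set. For large $\rho$, the ball about $u$ of radius $\|u\|-\eta/(2\rho)$ thus contains at least $|W_j|/2\ge\tau/4$ points of layer $j$. Apart from $u$, it contains no point of any other layer.

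So every point outside the first layer is $\lceil\tau/4\rceil$-surrounded. Fix such a $\rho$ and let $L\to\infty$. ∎

These distributions have Bayes risk zero. The bound persists if each atom is replaced by a sufficiently narrow smooth bump, so it owes nothing to ties.

Theorem 8 and (2) prove (1). In particular, for Euclidean space of dimension $n\ge2$,
$$
\log\frac1{a_K}=\frac{K+1}2\,\big(\log\kappa_n+O(\log n)\big)\qquad\text{uniformly in }K.
$$
The classical estimates are $2^{(0.2075-o(1))n}\le\kappa_n\le2^{(0.401+o(1))n}$ (Conway and Sloane 1999). Any improvement of either exponent transfers to $a_K$, and conversely.

There are also absolute constants $c,C>0$ such that
$$
e^{-CnK}\le a_K\le e^{-cnK}\qquad\text{for every norm on }\mathbb R^n .
$$
The lower bound uses $\tau\le3^n$. For large $n$ the upper bound uses Bourgain's theorem that $\tau\ge e^{c'n}$ for an absolute $c'>0$ (see Füredi and Loeb 1994). For bounded $n$, combine $a_K\le2(0.943)^k$, from $D=2$, with $a_K\le1/2$, from random labels.

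The logarithm in Theorem 8 is the price of relying on a single ball for each point. With a sequence of balls it can disappear. This shows that the base in Theorem 4 is optimal, as a function of $\tau$, up to an absolute constant.

**Theorem 9.** *For $\mathbb R^n$ with the maximum norm, $\tau=2^n$, and for every odd $K$,*
$$
\tfrac13\,2^{-n}\le a_K^{1/k}\le40\cdot2^{-n}.
$$

*Proof.* The unit ball is a union of $2^n$ cubes of diameter one, and its vertices are at mutual distance two. So $\tau=2^n$, and Theorem 4 gives the lower bound.

Put $s_i=4^{i-n-1}$ for $0\le i\le n$. Label the lattice $\Lambda=\prod_{i=1}^n(1+s_i)\mathbb Z$ by $+1$ and its translate $\Lambda+(s_1,\dots,s_n)$ by $-1$. Seen from any point, the absolute differences below $2$ in coordinate $i$ are
$$
0,\ 1+s_i,\ 1+s_i\quad\text{(same label)},\qquad
s_i,\ 1,\ 1+2s_i\quad\text{(opposite label)}.
$$
For $0\le j\le n$, the ball $B_j$ of radius $1+2s_j$ about the point therefore contains $3^j$ points of the same label and $3^j2^{n-j}$ of the opposite label.

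Take the uniform distribution on the $N$ points in a large cube, and $m=\lceil4kN/2^n\rceil$. All but $o(N)$ points have $B_n$ inside the cube. For such a point, let $G_j$ and $H_j$ count the training examples in $B_j$ with the same and the opposite label. As $N\to\infty$ they become Poisson with means $4k\,3^j/2^n$ and $4k(3/2)^j$, and the $G$'s become independent of the $H$'s.

By Lemma 5, a correct prediction requires either $H_n<k$, or $G_j\ge k$ at the first $j$ with $H_j\ge k$. In the limit,
$$
a_K\le\mathbf P[G_0\ge k]+\sum_{j=1}^n\mathbf P[G_j\ge k]\,\mathbf P[H_{j-1}<k]+\mathbf P[H_n<k].
$$
Apply (6) and the inequality $\sum_j b_j^k\le(\sum_jb_j)^k$ for $b_j\ge0$:
$$
2^na_K^{1/k}\le4e+8e\sum_{j\ge1}3^je^{-2(3/2)^{j-1}}+2^{n+1}e^{-2(3/2)^n}.
$$
The series is below $1.26$ and the last term is below $0.2$, so the total is below $40$. ∎

## 7 Flat priors, kernels and margins

With sparsity parameter $S=0$, Theorem 4 of Graepel and Herbrich (2021) asserts that the risk of 1-NN is at most $\log2+\log(1/\delta)/m$ with probability $1-\delta$. This would imply an expected risk of at most $\log2+1/m$. For atomless distributions on the line, that consequence is true: our Theorem 3 gives the better bound $2/3$.

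In $\mathbb R^4$ it is false. Take the points of $\mathbb Z^5$ with coordinate sum $0$ or $2$, label them according to the sum, and project them orthogonally onto the hyperplane of sum $0$. Points of equal label are at squared distance at least $2$. Each point has ten opposite points at squared distance $6/5$, obtained by adding or subtracting $e_i+e_j$ with $i<j$.

Now use the uniform distribution on the $N$ points in a large ball, with $m=\lceil N/4\rceil$. By Lemma 5, the lower limit of the expected risk is at least
$$
e^{-1/4}(1-e^{-10/4})>0.714>\log2 .
$$
The step that fails in the flat-prior argument is the use of prior mass computed on a sample-dependent set of hypotheses.

Nor is our guarantee inherited from the kernel classifiers that converge to 1-NN. They have none, even on the line.

**Theorem 10.** *For every $\sigma>0$, the classifier $x\mapsto\operatorname{sign}\sum_{i\le m}Y_i\,e^{-(x-X_i)^2/\sigma^2}$ has worst-case expected accuracy zero on $\mathbb R$.*

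*Proof.* Take the points $x_j=j\sigma\sqrt b$, $0\le j\le N$. Their Gram matrix $\Gamma_{ij}=e^{-b(i-j)^2}$ is invertible. Define $c_0,\dots,c_N$ by
$$
\sum_{j=0}^Nc_je^{-bj^2}\xi^j=\prod_{i=1}^N(1-\xi e^{-2bi}).
$$
Substituting $\xi=e^{2bi}$ shows that $(\Gamma c)_i=0$ for $i\ge1$. The sign of $c_j$ is $(-1)^j$, and $|c_j|\to\binom Nj$ as $b\to0$. Fix $b$ so small that $|c_0|/\sum_j|c_j|<2^{1-N}$.

Since $\Gamma$ is invertible, an arbitrarily small change of $c$ gives $(\Gamma c)_i$ the sign $-(-1)^i$ for every $i\ge1$. Choose the change small enough to preserve the signs of the $c_j$ and the last inequality. Give $x_j$ the label $(-1)^j$ and mass proportional to $|c_j|$. By the law of large numbers, as $m\to\infty$ the classifier is wrong at all of $x_1,\dots,x_N$ with probability tending to one. Finally let $N\to\infty$. ∎

The layers of Theorem 8 involve widely different scales and enormous samples. The order $nK$ of the exponent can also be reached at a single scale, on data with a large margin. We use the locally dense codes of Dumer, Micciancio and Sudan (2003), a device that Karthik and Manurangsi (2020) applied to closest-pair problems.

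**Theorem 11.** *There is $c>0$ such that for every large $n$ there is a noise-free distribution $P$ on $\{0,1\}^n$, with Euclidean distance, having the following properties.*

1. *The classes are separated by a slab whose width is at least $1/11$ of the diameter of the support.*
2. *For every odd $K$ there is $m\le2^nK$ with $A_K(P,m)\le e^{-cnK}$.*

*Proof.* We use the following result of Tsfasman, Vlăduţ and Zink (1982) and Garcia and Stichtenoth (1995). For a square prime power $q$, there is an unbounded sequence of lengths $N$, with bounded consecutive ratios, for which there are linear codes $\mathcal C\subset\mathbb F_q^N$ of minimum distance at least $N/2$ and dimension at least $\big(\tfrac12-\tfrac1{\sqrt q-1}-o(1)\big)N$.

Take $q=256$ and the largest such $N\le n/257$, so that $N$ is of order $n$. The code has at most $q^{0.567N}$ cosets. For $h=\lfloor0.47N\rfloor$ there are $\binom Nh255^h\ge q^{0.594N}$ words of weight $h$. Some coset $\mathcal C+v$ therefore contains at least $D=\lceil2^{N/5}\rceil$ of them. This coset differs from $\mathcal C$, since $0<h<N/2$.

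Label $\mathcal C$ by $+1$ and $\mathcal C+v$ by $-1$. By linearity, every word in either class has at least $D$ opposite words at Hamming distance $h$. Encode each symbol by a standard basis vector of $\mathbb R^{256}$. Append $\lfloor N/50\rfloor$ copies of the bit $(1+y)/2$, and pad with zeros. Let $P$ be uniform on the resulting $M=2|\mathcal C|\le2^n$ points.

The squared diameter is at most $2.02N$. The appended bits provide a slab of squared width $\lfloor N/50\rfloor$. This proves the first property.

Points of equal label are at squared distance at least $N$, while each point has $D$ opposite points at squared distance at most $0.96N$. So every point is $D$-surrounded. Take $m=\lceil kM/\sqrt D\,\rceil$, which lies between $K$ and $2^nK$. Then $m/M\le2k/\sqrt D$ and $mD/M\ge k\sqrt D$. Lemma 5 and (6) give
$$
A_K(P,m)\le\big(2e/\sqrt D\big)^k+\big(2e^{-\sqrt D/2}\big)^k\le e^{-cnK}
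$$
for a suitable $c>0$ and all large $n$. ∎

## 8 Conclusions and Future Work

Without assumptions on the distribution or the sample size, $K$-NN in a normed space is guaranteed an expected accuracy of roughly $\tau^{-(K+1)/2}$, and no more. A larger $K$, which helps in the limit of large samples, makes the worst case exponentially worse.

Three questions remain. First, the two sides of (1) differ by a factor of order $n$, and we do not know whether this factor can be removed as it was for the maximum norm. Second, we have not determined the exact value of $a_1$, even on the line. Third, Theorem 11 uses a sample size exponential in the dimension. It would be interesting to know how badly $K$-NN can fail when the sample size is only polynomial in $n$.
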